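# Sequential Universal Classification on General Alphabets: Exact Error Exponents and the Existence of Uniformly Optimal Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A testing sequence is to be matched to one of two training sequences. Some of the three sequences arrive sequentially and the rest have fixed length. Under every pair of distributions $(P_0,P_1)$, the expected stopping time must be at most $n$ and the type-I error exponent at least $\lambda(P_0,P_1)$. Li and Wang found the optimal type-II exponent on finite alphabets under regularity conditions, and left a gap between their bounds for the underlying composite testing problem. We determine the optimal exponent of the composite problem for all standard Borel alphabets, all hypothesis sets and all $\lambda$. We also give a necessary and sufficient condition for one sequence of tests to achieve a prescribed pair of exponent functions. For classification, this gives the optimal exponent in all seven sequential setups. Uniformly optimal tests exist for every lower semicontinuous $\lambda$ on the whole finite simplex, on exponential families and on positive Hölder densities. Some condition on $\lambda$ is unavoidable. In the finite-alphabet model of Li and Wang with a fixed testing sequence and sequential training sequences, a uniformly optimal test exists if and only if the optimal exponent is of Baire class one, and this can fail.

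## I. Introduction

A fixed-length test between two known distributions must trade one error exponent against the other. A sequential test need not [2]. When the distributions are known only through training sequences, the fixed-length trade-off was found by Ziv [3], Gutman [4], and Levitan and Merhav [5]. Li and Wang [1] studied how much of it survives when some sequences are observed sequentially and the expected stopping time is bounded under all distributions.

Their results are for finite alphabets. In the fully sequential setup, the optimal type-II exponent is the minimum of a Rényi divergence and a second term $\kappa$. A third term appears in each of two semi-sequential setups. There, achievability requires that all probabilities be at least some $\varepsilon>0$ and that $\lambda$ extend continuously to the closure of its domain.

These theorems come from bounds for a general composite testing problem. The bounds are shown to agree under three conditions [1, Proposition 3]: the null hypothesis stays away from the boundary, $\lambda$ has a continuous extension, and taking the closure of the null commutes with fixing the sequentially observed distributions. Li and Wang ask which bound is loose without these conditions, and whether the theory extends beyond finite alphabets.

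We answer both questions. The answer separates the best exponent at a given alternative from the existence of one test that is best at all alternatives.

1. **The optimal exponent.** We find it for arbitrary hypotheses on standard Borel alphabets and arbitrary $\lambda$ (Proposition 3, Theorem 1). On finite alphabets, the upper bound of [1] is tight at every alternative, with none of the three conditions.
2. **Simultaneous achievability.** A pair of exponent functions is achievable if and only if certain divergence balls can be told apart consistently, with no constraint on sample size or error rate (Propositions 1 and 2). For finite alphabets and many other models, this becomes a topological criterion (Proposition 4).
3. **Uniformly optimal classifiers.** They exist far more generally than was known (Theorems 2 and 3). They do not always exist, even in the semi-sequential models of [1] (Theorem 4).

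The method of types is unavailable here. We replace it with a change of measure summed over dyadic sample sizes (Lemma 2) and a Sanov-type bound for U-statistics that is uniform over all distributions (Lemma 3).

### A. Related works

The closest work is [1]. From it we take the formulation, the form of the exponent on finite alphabets, and the device of stopping at time $n-1$ or $n^2$. Sequential classification on finite alphabets was studied earlier in [6], [7], and the Rényi exponents appear in [7]. For two-phase tests, see also [8].

On general alphabets, exponent-optimal fixed-length one- and two-sample tests are studied in [9], [10], and exponentially consistent kernel tests for sequence matching in [11]. Recent papers [12], [13] characterize power-one testability, optimal stopping rates and the Stein exponent for arbitrary composite nulls. They impose a level that is uniform over the null. Our problem has distribution-dependent exponents, a uniform sampling budget, and a mixture of fixed-length and sequential data.

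The topology we use is that of Le Cam and Schwartz [14]. The role of $F_\sigma$ sets and Baire category in consistent testing comes from Dembo and Peres [16]; see also [17], [18]. Our counterexamples adapt the rational-versus-irrational problem of Cover [15].

Lemma 2 uses the truncation argument of Baum–Katz estimates [19]. Large deviations of U-statistics under one fixed distribution are treated in [20]. Lemma 3 combines Csiszár's conditioning argument [21] with the idea of revealing a few coordinates, known from correlation rounding [22], [23] and finite de Finetti theorems [24].

### B. Organization

Section II formulates the problems. Section III gives the results for composite testing, and Section IV applies them to classification. Sections V and VI prove the converse and achievability. Sections VII and VIII contain a discussion and the conclusion. The remaining proofs are in the appendices.

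### C. Notation

Logarithms are natural and $\inf\emptyset=\infty$. The set of probability measures on $\mathcal X$ is $\mathcal P(\mathcal X)$, and $D$ is the KL divergence. We write $P\sim Q$ for mutual absolute continuity and TV for total variation. By [25, Theorem 30], the Rényi divergence satisfies

$$D_{\frac{\alpha}{1+\alpha}}(P\|Q)=\inf_V\{\alpha D(V\|P)+D(V\|Q)\}.\tag{1}$$

If $P\sim Q$ have densities $p,q$, the infimum is attained by the density proportional to $p^{\alpha/(1+\alpha)}q^{1/(1+\alpha)}$.

An $F_\sigma$ set is a countable union of closed sets. A real function $f$ on a separable metric space is of *Baire class one* if it is a pointwise limit of continuous functions. Equivalently, all sets $\{f>t\}$ and $\{f<t\}$ are $F_\sigma$ [26, Section 24].

## II. Problem Formulation

### A. Binary Classification

Let $\mathcal X$ be a standard Borel space, let $\mathcal C\subseteq\mathcal P(\mathcal X)$ have at least two elements, and put
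$$\mathcal D=\{(P_0,P_1)\in\mathcal C^2:P_0\ne P_1\}.$$
For an unknown pair in $\mathcal D$ and an unknown $\theta\in\{0,1\}$, three independent i.i.d. sequences $X,T_0,T_1$ have distributions $P_\theta,P_0,P_1$. Their sampling rates are $1,\alpha,\beta>0$.

A *setup* is a nonempty set $\mathcal I\subseteq\{X,T_0,T_1\}$ listing the sequences observed sequentially. The Fully-Sequential, Semi-Sequential-1 and Semi-Sequential-2 setups of [1] are $\{X,T_0,T_1\}$, $\{X\}$ and $\{T_0,T_1\}$. The model of [1] has finite $\mathcal X$ and $\mathcal C=\mathcal P_\varepsilon=\{P:\min_xP(x)\ge\varepsilon\}$.

Tests and their performance are defined through the following problem.

### B. Composite Hypothesis Testing

There are $s$ independent i.i.d. sequences, with standard Borel alphabets $\mathcal X_i$ and rates $\alpha_i>0$. Let $\mathscr D=\prod_i\mathcal P(\mathcal X_i)$. For $\mathbf P\in\mathscr D$, write $\mathbb P_{\mathbf P}$ for the law of all samples. The hypotheses are arbitrary disjoint nonempty sets $\mathscr P_0,\mathscr P_1\subseteq\mathscr D$, with union $\mathscr P$.

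Fix a set $\mathcal I$ of sequential indices. At time $k$, the $n$th test sees $\lceil\alpha_ik\rceil$ samples of sequence $i$ if $i\in\mathcal I$, and $\lceil\alpha_in\rceil$ samples otherwise. It has a stopping time $\tau_n$ and a decision $\hat\theta_n$ determined by the samples seen at that time. For $\mathbf P\in\mathscr P_\theta$, set
$$e_\theta(\mathbf P)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_{\mathbf P}\{\hat\theta_n\ne\theta\}.$$

A sequence of tests is *feasible* if $\mathbb E_{\mathbf P}\tau_n\le n$ for all $n$ and all $\mathbf P\in\mathscr P$. A pair of functions $E_\theta:\mathscr P_\theta\to[0,\infty]$ is *achievable* if some feasible sequence has $e_0\ge E_0$ and $e_1\ge E_1$ everywhere.

Given $\lambda:\mathscr P_0\to(0,\infty)$, a feasible sequence with $e_0\ge\lambda$ is *$\lambda$-universal*. The *optimal exponent* at $\mathbf P\in\mathscr P_1$ is the supremum of $e_1(\mathbf P)$ over such sequences. A $\lambda$-universal sequence is *uniformly optimal* if it attains this supremum at every $\mathbf P\in\mathscr P_1$.

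Classification is the case $\mathscr P_\theta=\{(P_\theta,P_0,P_1):(P_0,P_1)\in\mathcal D\}$. We identify functions on $\mathscr P_\theta$ with functions on $\mathcal D$.

## III. Results for Composite Hypothesis Testing

Define the weighted divergence, its balls, and the *slice* through $\mathbf P$ by
$$\mathsf D(\mathbf Q\|\mathbf P)=\sum_i\alpha_iD(Q_i\|P_i),\qquad B(\mathbf P,r)=\{\mathbf Q:\mathsf D(\mathbf Q\|\mathbf P)\le r\},$$
$$\mathcal S(\mathbf P)=\{\mathbf Q:Q_i=P_i\text{ for all }i\in\mathcal I\}.$$
The slices partition $\mathscr D$. For a function $f\ge0$ on a subset of $\mathscr D$, let
$$G[f]=\bigcup_{\mathbf P}\{\mathbf Q:\mathsf D(\mathbf Q\|\mathbf P)<f(\mathbf P)\},\qquad \Omega[f]=\bigcup_{\mathbf P}\{\mathbf Q\in\mathcal S(\mathbf P):\mathsf D(\mathbf Q\|\mathbf P)<f(\mathbf P)\},$$
where $\mathbf P$ ranges over the domain of $f$.

By the Borel isomorphism theorem, we may take each $\mathcal X_i$ to be a compact metric space. The weak topology on $\mathscr D$ is then compact and given by a metric $\rho\le1$, and we set $\rho(\cdot,\emptyset)=1$. The function $\mathsf D$ is jointly convex and jointly weakly lower semicontinuous. In particular, balls are weakly compact.

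A *polynomial* is a function $h(\mathbf Q)=\mathbb E_{\mathbf Q}\phi$, where the *kernel* $\phi$ is a bounded measurable function of the first $k$ samples of each sequence, for some $k$. Polynomials form an algebra, since kernels can be multiplied on disjoint blocks of samples. By the Stone–Weierstrass theorem, every weakly continuous function is a uniform limit of polynomials.

Let $\mathcal T$ be the coarsest topology that makes all polynomials continuous, and let $\operatorname{cl}$ denote closure in $\mathcal T$. This topology lies between the weak and TV topologies. On finite alphabets the three coincide.

Fix a pair $(E_0,E_1)$. For $\mathbf P\in\mathscr P_\theta$ and $0\le r<E_\theta(\mathbf P)$, call $B(\mathbf P,r)$ a *$\theta$-ball* and $B(\mathbf P,r)\cap\mathcal S(\mathbf P)$ a *sliced $\theta$-ball*. A sequence of sets *absorbs* a family if each member of the family is contained in all but finitely many of the sets. Consider two conditions.

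- **(A)** There are polynomials $u_j^0,u_j^1$, $j\ge1$, such that $\max\{u_j^0,u_j^1\}\ge1$ on $\mathscr P$ and, for each $\theta$, the sets $\{u_j^{1-\theta}\le0\}$ absorb the $\theta$-balls.
- **(B)** There are polynomials $v_j$, $j\ge1$, such that the sets $\{v_j\le0\}$ absorb the sliced $0$-balls and the sets $\{v_j\ge1\}$ absorb the sliced $1$-balls.

Condition (A) says that a safe decision is available whenever the budget forces an early stop. Condition (B) says that unlimited sequential data resolve the remaining cases.

**Proposition 1 (Converse).** *If a feasible sequence achieves $(E_0,E_1)$, then (A) and (B) hold. Moreover, its exponents $e_\theta$ extend to functions $\Lambda_\theta:\mathscr D\to[0,\infty]$ such that every set $\{\Lambda_\theta>t\}$ is $F_\sigma$ in TV and $\Omega[\Lambda_0]\cap\Omega[\Lambda_1]=\emptyset$.*

**Proposition 2 (Achievability).** *If (A) and (B) hold, then $(E_0,E_1)$ is achievable, with $\tau_n\in\{n-1,n^2\}$ for all large $n$.*

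These are proved in Sections V and VI. The inequality $\max\{u_j^0,u_j^1\}\ge1$ extends to $\operatorname{cl}\mathscr P$ by continuity. Hence every achievable pair satisfies

$$\operatorname{cl}\mathscr P\cap G[E_0]\cap G[E_1]=\emptyset,\qquad \Omega[E_0]\cap\Omega[E_1]=\emptyset.\tag{2}$$

The next lemma, proved in Appendix A, lets us verify (A) and (B) using closed sets.

**Lemma 1.**

1. *If $\Sigma\subseteq\mathscr D$ is TV-compact and $r<\infty$, then $\bigcup_{\mathbf P\in\Sigma}B(\mathbf P,r)$ is weakly compact, and $\mathcal T$ agrees with the weak topology on it.*
2. *Suppose that weakly closed sets $A_\theta^j$ absorb the $\theta$-balls and $A_0^j\cap A_1^j\cap\operatorname{cl}\mathscr P=\emptyset$. If each $A_1^j$ is $\mathcal T$-compact, or if $\operatorname{cl}\mathscr P$ is weakly closed, then (A) holds.*
3. *If weakly closed sets $K_\theta^j$ absorb the sliced $\theta$-balls and $K_0^j\cap K_1^j=\emptyset$, then (B) holds.*

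For a weakly closed set $W$, put $O_j(W)=\{\mathbf Q:\rho(\mathbf Q,W)\ge1/j\}$. These closed sets miss $W$ and absorb the weakly compact sets disjoint from $W$.

**Proposition 3 (Optimal type-II error exponent).** *For arbitrary $\mathscr P_0,\mathscr P_1,\lambda$, the optimal exponent at $\mathbf P\in\mathscr P_1$ is $e^*(\mathbf P)=\min\{a(\mathbf P),b(\mathbf P)\}$, where*
$$a(\mathbf P)=\inf_{\mathbf Q\in\operatorname{cl}\mathscr P\cap G[\lambda]}\mathsf D(\mathbf Q\|\mathbf P),\qquad b(\mathbf P)=\inf_{\mathbf Q\in\mathcal S(\mathbf P)\cap\Omega[\lambda]}\mathsf D(\mathbf Q\|\mathbf P).$$

*Proof.* Applying (2) to the pair $(\lambda,e_1)$ gives $e_1(\mathbf P)\le e^*(\mathbf P)$. If $e^*(\mathbf P)=0$, the test that stops at once and outputs $0$ attains it.

Otherwise fix $0<r<e^*(\mathbf P)$. Let $E_0=\lambda$, and let $E_1$ equal $r$ at $\mathbf P$ and $0$ elsewhere. By Lemma 1, $B(\mathbf P,r)$ is $\mathcal T$-compact. So the sets
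$$W=B(\mathbf P,r)\cap\operatorname{cl}\mathscr P,\qquad K=B(\mathbf P,r)\cap\mathcal S(\mathbf P)$$
are weakly compact. Since $r<a(\mathbf P)$, no $0$-ball meets $W$. Since $r<b(\mathbf P)$, no sliced $0$-ball meets $K$. Apply Lemma 1 with
$$A_0^j=O_j(W),\quad A_1^j=B(\mathbf P,r),\quad K_0^j=O_j(K),\quad K_1^j=K.$$
Proposition 2 then gives a $\lambda$-universal sequence with $e_1(\mathbf P)\ge r$. ∎

For finite alphabets and full supports, $G[\lambda]$ is open and $\mathsf D(\cdot\|\mathbf P)$ is continuous. The closure in the definition of $a$ can then be dropped, and $e^*$ is exactly the upper bound of [1, Proposition 1].

Conditions (A) and (B) take a simpler form for the following models.

**Definition 1.** A set $\Sigma\subseteq\mathscr D$ is *tame* if it is an increasing union of TV-compact sets $\Sigma_j$ such that, for every $\mathbf Q$, the map $\mathbf P\mapsto\mathsf D(\mathbf Q\|\mathbf P)\in[0,\infty]$ is continuous on each $\Sigma_j$. Taking $s=1$ defines tame classes $\mathcal C\subseteq\mathcal P(\mathcal X)$.

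Finite products of tame classes are tame. So are the following classes.

- *The whole simplex on a finite alphabet, its interior, and $\mathcal P_\varepsilon$.* Let $\Sigma_j$ consist of the members whose nonzero masses are at least $1/j$. The support is locally constant on $\Sigma_j$.
- *Exponential families* with densities $e^{\langle\eta,S\rangle-\psi(\eta)}$ and $\eta$ in an open subset of $\mathbb R^d$. Exhaust the parameter set by compact sets. If $D(Q\|P_{\eta_0})<\infty$ for some $\eta_0$, the Donsker–Varadhan inequality gives $\mathbb E_Q|S|<\infty$. Then
$$D(Q\|P_\eta)=D(Q\|P_{\eta_0})-\langle\eta-\eta_0,\mathbb E_QS\rangle+\psi(\eta)-\psi(\eta_0)$$
is continuous in $\eta$.
- *All positive Hölder densities $p$ on $[0,1]^d$.* Let $\Sigma_j$ consist of those for which $\log p$ has $(1/j)$-Hölder norm at most $j$, and use the Arzelà–Ascoli theorem.

**Proposition 4 (Tame hypotheses).** *Let $\mathscr P$ be contained in a tame set $\Sigma$, as it always is on finite alphabets. Then $(E_0,E_1)$ is achievable if and only if both of the following hold.*

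- *(i) $\operatorname{cl}\mathscr P\cap G[E_0]\cap G[E_1]=\emptyset$.*
- *(ii) There are $\Lambda_\theta:\Sigma\to[0,\infty]$ with $\Lambda_\theta\ge E_\theta$ on $\mathscr P_\theta$, such that $\{\Lambda_\theta>t\}$ is $\sigma$-compact in TV for all $t\ge0$, and $\Omega[\Lambda_0]\cap\Omega[\Lambda_1]=\emptyset$.*

The proof is in Appendix A. Taking $(E_0,E_1)=(\lambda,e^*)$ gives an exact criterion for the existence of a uniformly optimal test.

*Remark 1.* Under the hypothesis of Proposition 4, the supremum in Proposition 3 is attained at each $\mathbf P$. Let $\Lambda_1$ equal $e^*(\mathbf P)$ at $\mathbf P$ and $0$ elsewhere. Let $\Lambda_0=\infty$ off $\mathcal S(\mathbf P)$, and let $\Lambda_0=\inf_{\mathbf Q\in\Omega[\Lambda_1]}\mathsf D(\mathbf Q\|\cdot)$ on $\mathcal S(\mathbf P)$. This infimum is upper semicontinuous on each $\Sigma_j$, so (ii) holds.

## IV. Main Results on Universal Classification with Empirically Observed Statistics

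Write $\mathbf Q=(Q,Q_0,Q_1)$ and $\mathbf P=(P_1,P_0,P_1)$. The weakly closed set $\Delta_\theta=\{\mathbf Q:Q=Q_\theta\}$ contains $\operatorname{cl}\mathscr P_\theta$. Put
$$\kappa_\theta(P_0,P_1)=\inf_{\mathbf Q\in\operatorname{cl}\mathscr P_\theta\cap G[\lambda]}\mathsf D(\mathbf Q\|\mathbf P).$$

Call a setup *resolving* if it contains $X$ and at least one training sequence. In the three resolving setups no slice meets both hypotheses, and we set $\mu_{\mathcal I}=\infty$. For the other four setups, define

$$\begin{aligned}
\mu_{\{X\}}&=\inf\{\alpha D(Q_0\|P_0)+\beta D(Q_1\|P_1):\ \alpha D(Q_0\|P_1)+\beta D(Q_1\|R)<\lambda(P_1,R)\},\\
\mu_{\{T_0\}}&=\inf\{D(Q\|P_1)+\beta D(Q_1\|P_1):\ D(Q\|P_0)+\beta D(Q_1\|R)<\lambda(P_0,R)\},\\
\mu_{\{T_1\}}&=\inf\{D(Q\|P_1)+\alpha D(Q_0\|P_0):\ D(Q\|R)+\alpha D(Q_0\|R)<\lambda(R,P_1)\},\\
\mu_{\{T_0,T_1\}}&=\inf\{D(Q\|P_1):\ D(Q\|P_0)<\lambda(P_0,P_1)\}.
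\end{aligned}\tag{3}$$

Here $Q,Q_0,Q_1$ range over $\mathcal P(\mathcal X)$, and $R$ ranges over the members of $\mathcal C$ for which the argument of $\lambda$ lies in $\mathcal D$. For $\mathcal C=\mathcal P_\varepsilon$, the functions $\kappa_1,\mu_{\{X\}},\mu_{\{T_0,T_1\}}$ are the functions $\kappa,\mu,\nu$ of [1].

**Theorem 1 (All setups).** *For every $\mathcal X,\mathcal C,\lambda,\mathcal I$ and every $(P_0,P_1)\in\mathcal D$, the optimal type-II exponent is*
$$e^*_{\mathcal I}(P_0,P_1)=\min\{\kappa_0(P_0,P_1),\ \kappa_1(P_0,P_1),\ \mu_{\mathcal I}(P_0,P_1)\}.$$
*If $P_0\sim P_1$ and $\mathcal C$ contains the minimizer in (1) for this pair, then $\kappa_0(P_0,P_1)=D_{\frac{\alpha}{1+\alpha}}(P_0\|P_1)$.*

**Theorem 2 (Tame classes).** *Let $\mathcal C$ be tame. A uniformly optimal sequence of tests exists*

1. *for every $\lambda$, if the setup is resolving;*
2. *in every setup, if $\lambda$ is lower semicontinuous on $\mathcal D$ in TV.*

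Theorems 1 and 2 contain [1, Theorems 1–3]. They also settle, for every $\lambda$, the setup $\{X,T_1\}$ left open in [1, Section VII-E].

For the two families of constraints examined in detail in [1], no model for the distributions is needed.

**Theorem 3 (All distributions).** *Let $\mathcal C=\mathcal P(\mathcal X)$.*

1. *Let $\lambda\equiv\lambda_0>0$. In every setup, one $\lambda$-universal sequence attains $e^*_{\mathcal I}$ at all pairs with $P_0\sim P_1$.*
2. *In every resolving setup, one feasible sequence satisfies*
$$e_0\ge D_{\frac{\beta}{1+\beta}}(P_1\|P_0),\qquad e_1\ge D_{\frac{\alpha}{1+\alpha}}(P_0\|P_1)$$
*on all of $\mathcal D$. For every $\lambda\le D_{\frac{\beta}{1+\beta}}(P_1\|P_0)$, it is optimal at all pairs with $P_0\sim P_1$.*

The last theorem shows that the assumption on $\lambda$ in [1, Theorems 2 and 3] cannot simply be deleted. For Semi-Sequential-2, it gives the exact replacement.

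**Theorem 4 (Existence and nonexistence).** *Let $\mathcal X$ be finite and $\mathcal C=\mathcal P_\varepsilon$, with $0<\varepsilon<1/|\mathcal X|$.*

1. *For $\mathcal I=\{T_0,T_1\}$ and arbitrary $\lambda$, a uniformly optimal sequence exists if and only if $e^*_{\mathcal I}$ is of Baire class one. This holds whenever $\lambda$ is of Baire class one.*
2. *Suppose that $\mathcal I=\{X\}$ and $\alpha\beta<1$, or that $\mathcal I=\{T_0,T_1\}$ and $\alpha=\beta=1$. There are a bounded Borel function $\lambda$, a number $\delta>0$ and a nonempty open set $N\subseteq\mathcal D$ such that every $\lambda$-universal sequence has $e_1\le e^*_{\mathcal I}-\delta$ on a comeager subset of $N$.*

### A. Proof of Theorems 1 and 2

In Proposition 3 we have $a=\min\{\kappa_0,\kappa_1\}$. To compute $b$, list the null points in $\mathcal S(\mathbf P)$. In the four cases of (3), they are
$$(P_1,P_1,R),\qquad (P_0,P_0,R),\qquad (R,R,P_1),\qquad (P_0,P_0,P_1),$$
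respectively. In a resolving setup there are none. Hence $b=\mu_{\mathcal I}$.

Since $\operatorname{cl}\mathscr P_0\subseteq\Delta_0$, equation (1) gives $\kappa_0\ge D_{\frac{\alpha}{1+\alpha}}(P_0\|P_1)$. If $P_0\sim P_1$, the minimizer $V$ differs from $P_1$. If also $V\in\mathcal C$, then $(V,V,P_1)\in\mathscr P_0\subseteq G[\lambda]$, which gives equality. This proves Theorem 1.

For Theorem 2, apply Proposition 4 to $(\lambda,e^*_{\mathcal I})$ with $\Sigma=\mathcal C^3$. Condition (i) holds because $e^*_{\mathcal I}\le a$. For (ii), we set $\Lambda_\theta=0$ off $\mathscr P_\theta$. Note that $\mathcal D$ and its open subsets are $\sigma$-compact. In a resolving setup, take $\Lambda_\theta=\infty$ on $\mathscr P_\theta$. Then (ii) holds because no slice meets both hypotheses.

In the other setups, take $\Lambda_0=\lambda$ on $\mathscr P_0$ and $\Lambda_1=\mu_{\mathcal I}$ on $\mathscr P_1$. The definition of $b$ gives $\Omega[\Lambda_0]\cap\Omega[\Lambda_1]=\emptyset$. The sets $\{\lambda>t\}$ are open in $\mathcal D$.

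Write $\mathcal C=\bigcup_j\mathcal C_j$ as in Definition 1, and fix $Q,Q_0,Q_1,R$ in (3). On $\mathcal D\cap\mathcal C_j^2$, the objective is continuous in $(P_0,P_1)$ and the constraint holds on a relatively open set. Thus $\mu_{\mathcal I}$ is upper semicontinuous there. It follows that
$$\{\mu_{\mathcal I}>t\}=\bigcup_{j,m}\big(\mathcal C_j^2\cap\{\mu_{\mathcal I}\ge t+1/m\}\big)$$
is $\sigma$-compact. ∎

### B. Proof of Theorem 3

Every point of $\Delta_\theta$ is a TV limit of points of $\mathscr P_\theta$. So $\operatorname{cl}\mathscr P=\Delta_0\cup\Delta_1$ is weakly closed.

Suppose that $\mathcal I\supseteq\{X,T_\theta\}$. Slices through $\mathscr P_\theta$ lie in $\Delta_\theta$, and slices through $\mathscr P_{1-\theta}$ miss $\Delta_\theta$. Lemma 1 with $K_\theta^j=\Delta_\theta$ and $K_{1-\theta}^j=O_j(\Delta_\theta)$ shows that (B) holds for every pair $(E_0,E_1)$ in a resolving setup.

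*Part 2.* For the two Rényi exponents, (1) shows that no $\theta$-ball meets $\Delta_{1-\theta}$. Lemma 1 with $A_\theta^j=O_j(\Delta_{1-\theta})$ gives (A). Proposition 2 provides the tests, and Theorem 1 gives their optimality.

*Part 1.* The following sets are projections of weakly compact sets, so they are weakly compact:
$$F=\{\mathbf Q:\mathsf D(\mathbf Q\|\mathbf P')\le\lambda_0\text{ for some }\mathbf P'\in\Delta_0\},$$
$$F'=\{\mathbf Q:\mathsf D(\mathbf Q\|\mathbf P')\le\lambda_0\text{ for some }\mathbf P'\in\Delta_0\cap\mathcal S(\mathbf Q)\}.$$
Let $\bar a(\mathbf P)$ be the infimum of $\mathsf D(\cdot\|\mathbf P)$ over $F\cap\operatorname{cl}\mathscr P$. Let $\bar b(\mathbf P)$ be its infimum over $F'\cap\mathcal S(\mathbf P)$, except that $\bar b=\infty$ in resolving setups.

Apply Lemma 1 with $A_0^j=F$ and $A_1^j=O_j(F\cap\operatorname{cl}\mathscr P)$. In the nonresolving setups, also use $K_0^j=F'$ and $K_1^j=O_j(F')$. By Proposition 2, the pair $(\lambda_0,\min\{\bar a,\bar b\})$ is achievable. It remains to show that $a\le\bar a$ and $b\le\bar b$ when $P_0\sim P_1$.

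Let $R_\theta$ be $P_\theta$ conditioned on $\{1/L\le dP_0/dP_1\le L\}$. Then $D(R_\theta\|P_{1-\theta})<\infty$, and $D(R_\theta\|P_\theta)\to0$ as $L\to\infty$. Choose a reference pair as follows.

- For $\bar a$, take $\mathbf Q^\circ=\mathbf P^\circ=(R_0,R_0,R_0)$.
- For $\bar b$ with $X\notin\mathcal I$, take $\mathbf Q^\circ=(R_0,P_0,P_1)$ and $\mathbf P^\circ=(P_0,P_0,P_1)$.
- For $\bar b$ with $\mathcal I=\{X\}$, take $\mathbf Q^\circ=(P_1,R_1,P_1)$ and $\mathbf P^\circ=(P_1,P_1,P_1)$.

For large $L$, we have $\mathsf D(\mathbf Q^\circ\|\mathbf P^\circ)<\lambda_0$ and $\mathsf D(\mathbf Q^\circ\|\mathbf P)<\infty$.

Take any pair $(\mathbf Q,\mathbf P')$ allowed in the definition of $\bar a$ or $\bar b$, and mix it with the reference pair, giving the latter weight $t>0$. Mixing preserves membership in the relevant sets $\Delta_\theta$ and $\mathcal S(\mathbf P)$. By convexity, the mixed pair satisfies
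$$\mathsf D(\mathbf Q_t\|\mathbf P'_t)<\lambda_0,\qquad \limsup_{t\to0}\mathsf D(\mathbf Q_t\|\mathbf P)\le\mathsf D(\mathbf Q\|\mathbf P).$$

The point $\mathbf P'_t=(P_0',P_0',P_1')$ lies in $\mathscr P_0$ unless $P_0'=P_1'$. In that case, mix one of $P_0',P_1'$ with a different distribution of small weight $\zeta$. This raises $\mathsf D(\mathbf Q_t\|\mathbf P'_t)$ by at most $-(1+\alpha+\beta)\log(1-\zeta)$, so the strict inequality survives.

For $\bar b$, we must stay in the slice. We change $P_1'$ if $T_1\notin\mathcal I$, and $P_0'$ if $\mathcal I=\{T_1\}$. If $\mathcal I=\{T_0,T_1\}$, then $P_0'\ne P_1'$ already. Thus $\mathbf Q_t$ is allowed in the definition of $a$ or $b$, respectively. Letting $t\to0$ finishes the proof. ∎

### C. Proof of Theorem 4

*Part 1.* Write $e^*=e^*_{\mathcal I}$. For $p=(P_0,P_1)\in\mathcal D$ and $0<r\le\infty$, let
$$H(p,r)=\inf\{D(Q\|P_1):D(Q\|P_0)<r\}.$$
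This function is nonincreasing in $r$ and jointly upper semicontinuous. Mixing $Q$ with $P_0$ shows that the strict constraint can be replaced by a weak one. By compactness, $H$ is therefore also lower semicontinuous, and hence continuous.

The function $a$ is finite and continuous on $\mathcal D$, since $\mathsf D(\mathbf Q\|\mathbf P)$ is continuous in $\mathbf P$ uniformly in $\mathbf Q$. Theorem 1 gives
$$e^*(p)=\min\{a(p),H(p,\lambda(p))\}.$$
In particular, $e^*$ is of Baire class one if $\lambda$ is.

Suppose that a $\lambda$-universal sequence has $e_1=e^*$. By Proposition 1, the sets $\{e^*>t\}$ and $\{e_0>t\}$ are $F_\sigma$. By (2),
$$e^*(p)\le H(p,e_0(p))\le H(p,\lambda(p)).$$
Hence $e^*(p)=\min\{a(p),H(p,e_0(p))\}$, and
$$\{e^*<t\}=\{a<t\}\cup\bigcup_{q>0\text{ rational}}\big(\{e_0>q\}\cap\{H(\cdot,q)<t\}\big)$$
is $F_\sigma$. So $e^*$ is of Baire class one.

Conversely, suppose that $e^*$ is of Baire class one. We first show that $\{e^*=0\}$ is the closed set $\{a=0\}$. If $H(p,\lambda(p))=0$, then $\lambda(p)\ge D(P_1\|P_0)$. For $Q_t=(1-t)P_1+tP_0$ and small $t>0$,
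$$D(Q_t\|P_0)+\beta D(Q_t\|P_1)\le(1-t)D(P_1\|P_0)+O(t^2)<\lambda(p).$$
Thus $(Q_t,P_0,Q_t)\in\mathscr P_1\cap G[\lambda]$. Letting $t\to0$ gives $a(p)=0$, as required.

Now set
$$\Lambda_1=e^*,\qquad \Lambda_0(p)=\inf\{D(Q\|P_0):D(Q\|P_1)<e^*(p)\},$$
and extend each $\Lambda_\theta$ by zero off $\mathscr P_\theta$. Since $e^*(p)\le H(p,\lambda(p))$, we have $\Lambda_0\ge\lambda$. Each slice contains at most one point of each hypothesis, so $\Omega[\Lambda_0]\cap\Omega[\Lambda_1]=\emptyset$.

On the closed set $\{e^*=0\}$, we have $\Lambda_0=\infty$. On its complement, $\Lambda_0(p)=H((P_1,P_0),e^*(p))$ is of Baire class one. All sets $\{\Lambda_\theta>t\}$ are therefore $F_\sigma$ in $\mathcal D$, and hence $\sigma$-compact. Proposition 4 gives a uniformly optimal sequence.

*Part 2.* Let
$$\lambda^\circ=D_{\frac{\beta}{1+\beta}}(P_1\|P_0),\qquad \kappa_0=D_{\frac{\alpha}{1+\alpha}}(P_0\|P_1).$$
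The second identity holds for every $\lambda$ by Theorem 1, since Hölder's inequality puts the minimizer in (1) inside $\mathcal P_\varepsilon$. If $\lambda\le\lambda^\circ$, then (1) shows that $G[\lambda]$ misses $\Delta_1$, so $\kappa_1=\infty$. Write $\mu^\xi$ for $\mu_{\mathcal I}$ under the constraint $\xi\lambda^\circ$.

In both cases of the statement, there is a pair at which $\mu^1<\kappa_0$. This is [1, Proposition 8] for $\mathcal I=\{X\}$, and [1, Section VII-D] for $\mathcal I=\{T_0,T_1\}$. The function $\mu^1$ is upper semicontinuous by the proof of Theorem 2. So there are $t,\delta>0$ and a nonempty open set $N$ on which
$$\mu^1<t,\qquad \kappa_0>t+2\delta.$$

As $\xi\to0$, we have $\xi\lambda^\circ\to0$ uniformly. By Pinsker's inequality, the constraint in (3) then forces $Q_0\to P_1$ in the first case and $Q\to P_0$ in the second. Hence, uniformly on $\mathcal D$,
$$\mu^\xi\ge\alpha D(P_1\|P_0)-o(1)\qquad\text{or}\qquad \mu^\xi\ge D(P_0\|P_1)-o(1),$$
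respectively. Both leading terms are at least $\kappa_0$ by (1). Fix $\xi\in(0,1)$ such that $\mu^\xi>t+\delta$ on $N$.

Let $\lambda=\lambda^\circ$ when its first argument is a rational vector, and $\lambda=\xi\lambda^\circ$ otherwise. Let $N'$ be the set of pairs in $N$ with $P_1$ rational in the first case, or $P_0$ rational in the second. This set is dense and meager in $N$. By (3), $e^*_{\mathcal I}<t$ on $N'$ and $e^*_{\mathcal I}>t+\delta$ on $N\setminus N'$.

For any $\lambda$-universal sequence, $N\cap\{e_1>t\}$ is $F_\sigma$ by Proposition 1. It misses the dense set $N'$, so it is meager. Outside these two meager sets, $e_1\le t<e^*_{\mathcal I}-\delta$. Since $N$ is locally compact, Baire's theorem shows that the remaining set is nonempty. ∎

## V. Proof of Proposition 1

On an infinite alphabet, the law of large numbers for log-likelihood ratios need not hold uniformly over a divergence ball. Summing over dyadic sample sizes restores uniformity. The following lemma is proved in Appendix B.

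**Lemma 2.** *Let $r\ge0$, $\gamma\ge1$ and $\gamma r<r'<\infty$. There is a constant $C$, depending only on these numbers and the rates, with the following property. Let $\mathbf Q\in B(\mathbf P,r)$, and let $\mathcal N\subseteq\{1,2,4,\dots\}$. For each $n\in\mathcal N$, let $\mathcal E_n$ be an event with $\mathbb P_{\mathbf P}(\mathcal E_n)\le e^{-nr'}$. Suppose that, whenever $Q_i\ne P_i$, the event $\mathcal E_n$ depends on sequence $i$ only through its first $\lceil\gamma\alpha_in\rceil$ samples. Then*
$$\sum_{n\in\mathcal N}\mathbb P_{\mathbf Q}(\mathcal E_n)\le C.$$

*1) Condition (A).* Define the polynomials
$$w_{n,j}^\theta(\mathbf Q)=\mathbb P_{\mathbf Q}\{\tau_n\le(1+1/j)n,\ \hat\theta_n=\theta\},\qquad u_j^\theta=\frac{4(j+1)}{j^2}\sum_{m=j+1}^{j+j^2}w_{2^m,j}^\theta-1.$$
On $\mathscr P$, feasibility and Markov's inequality give $w_{n,j}^0+w_{n,j}^1\ge1/(j+1)$. Hence $u_j^0+u_j^1\ge2$ there.

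Let $B(\mathbf P,r)$ be a $\theta$-ball. Choose $\gamma>1$ and $r'$ with $\gamma r<r'<E_\theta(\mathbf P)$. For large $j$, we have $1+1/j\le\gamma$, and the error probability under $\mathbf P$ is at most $e^{-nr'}$ for all $n\ge2^j$. Lemma 2 then gives
$$u_j^{1-\theta}\le\frac{4C(j+1)}{j^2}-1$$
on the whole ball. This bound is negative for large $j$.

*2) Condition (B).* Modify the $n$th test so that it outputs $0$ if it has not stopped by time $\lceil e^{n^2}\rceil$. Let $w_n(\mathbf Q)$ be the probability that the modified test outputs $1$. This is a polynomial. On all of $\mathscr D$, define
$$\Lambda_0=\liminf_n-\frac1n\log w_n,\qquad \Lambda_1=\liminf_n-\frac1n\log(1-w_n).$$
On $\mathscr P$, the modification changes each error probability by at most $ne^{-n^2}$. Therefore $\Lambda_\theta=e_\theta$ on $\mathscr P_\theta$. The set
$$\{\Lambda_0>t\}=\bigcup_m\bigcap_{n\ge m}\{w_n\le e^{-n(t+1/m)}\}$$
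is $F_\sigma$, and likewise for $\Lambda_1$.

Put
$$v_j=\frac3j\sum_{m=j+1}^{2j}w_{2^m}-1.$$
Fix any $\mathbf P\in\mathscr D$ and $0\le r<\Lambda_\theta(\mathbf P)$. Points of $\mathcal S(\mathbf P)$ differ from $\mathbf P$ only in fixed-length coordinates, so Lemma 2 applies with $\gamma=1$. For large $j$, on all of $B(\mathbf P,r)\cap\mathcal S(\mathbf P)$, it gives $v_j\le3C/j-1$ if $\theta=0$, and $v_j\ge2-3C/j$ if $\theta=1$.

This proves (B). It also shows that $\Omega[\Lambda_0]\cap\Omega[\Lambda_1]=\emptyset$. ∎

## VI. Proof of Proposition 2

### A. Proposed Test

Suppose that $N_i$ samples of sequence $i$ are available, and that the kernel $\phi$ of a polynomial $h$ uses $k$ samples of each sequence. The U-statistic $\hat h$ is the average of $\phi$ over all ordered choices of $k$ distinct sample indices from each sequence.

Take $u_j^0,u_j^1,v_j$ from (A) and (B). We will choose integers $2\le n_1<n_2<\cdots$. For $n<n_1$, the test stops at time $1$ and outputs $0$. For $n_j\le n<n_{j+1}$, it proceeds as follows.

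1. At time $n-1$, compute $\hat u_j^0$ and $\hat u_j^1$. If $\hat u_j^\theta\ge1/2$ for some $\theta$, stop and output the smallest such $\theta$.
2. Otherwise continue to time $n^2$ and compute $\hat v_j$. Output $1$ if $\hat v_j\ge1/2$, and $0$ if not.

### B. Performance Analysis

The integers $n_j$ must not depend on the unknown distribution. This is the purpose of the next lemma, which is proved in Appendix B.

**Lemma 3.** *Fix a polynomial $h$ with its kernel, and positive numbers $c_0,\bar r,\epsilon$. There is $n_0$ such that the following holds for all $n\ge n_0$, all sample sizes $N_i\ge c_0n$, all $\mathbf P\in\mathscr D$ and all $r\in[0,\bar r]$. If $\mathbb P_{\mathbf P}\{\hat h\ge1/2\}\ge e^{-nr}$, then some $\mathbf Q\in\mathscr D$ satisfies*
$$h(\mathbf Q)\ge\frac12-\epsilon,\qquad \sum_iN_iD(Q_i\|P_i)\le n(r+\epsilon).$$

*1) Expected stopping time.* Let $|\phi|\le L$ and $m=\lfloor\min_iN_i/k\rfloor$. The statistic $\hat h$ is an average, over permutations within each sequence, of means of $m$ independent copies of $\phi$. Jensen's inequality and Hoeffding's bound on the moment generating function give, as in [27, Section 5],
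$$\mathbb P_{\mathbf P}\{\hat h\le h(\mathbf P)-1/2\}\le e^{-m/(8L^2)}.$$

Every $\mathbf P\in\mathscr P$ has $u_j^\theta(\mathbf P)\ge1$ for some $\theta$. So, once $n_j$ is large, the probability of continuing is at most $e^{-c_jn}$, where $c_j>0$ does not depend on $\mathbf P$. Increasing $n_j$ if necessary, we obtain
$$\mathbb E_{\mathbf P}\tau_n\le n-1+n^2e^{-c_jn}\le n.$$

*2) Error exponents.* We claim that, for $n_j$ large enough, the following hold for all $n\ge n_j$, all $\mathbf P\in\mathscr D$ and all $r\in[0,j]$.

- (a) If $u_j^\theta\le0$ on $B(\mathbf P,r+1/j)$, then $\mathbb P_{\mathbf P}\{\hat u_j^\theta\ge1/2\}<e^{-nr}$ at time $n-1$.
- (b) If $h\in\{v_j,1-v_j\}$ and $h\le0$ on $B(\mathbf P,r+1/j)\cap\mathcal S(\mathbf P)$, then $\mathbb P_{\mathbf P}\{\hat h\ge1/2\}<e^{-nr}$ at time $n^2$.

Use Lemma 3 with $c_0=\min_i\alpha_i/2$, $\bar r=j$ and $\epsilon=1/(4j)$.

If the conclusion of (a) fails, there is $\mathbf Q$ with $u_j^\theta(\mathbf Q)\ge1/4$ and
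$$\mathsf D(\mathbf Q\|\mathbf P)\le\frac n{n-1}(r+\epsilon)\le r+\frac1j.$$
This contradicts the hypothesis of (a).

If the conclusion of (b) fails, there is $\mathbf Q$ with $h(\mathbf Q)\ge1/4$ and
$$\sum_{i\notin\mathcal I}\alpha_iD(Q_i\|P_i)+n\sum_{i\in\mathcal I}\alpha_iD(Q_i\|P_i)\le r+\epsilon.$$
Replace $Q_i$ by $P_i$ for each $i\in\mathcal I$. By Pinsker's inequality, this changes $h$ by $O(n^{-1/2})$, with a constant independent of $\mathbf P$ and $r$. The new point lies in $B(\mathbf P,r+1/j)\cap\mathcal S(\mathbf P)$ and has $h>0$ for large $n$. This contradiction proves the claim.

Now fix $\mathbf P\in\mathscr P_\theta$ and $0\le r<r'<E_\theta(\mathbf P)$. For large $j$, we have $r\le j$ and $r+1/j\le r'$, and the inequalities in (A) and (B) hold on $B(\mathbf P,r')$ and its slice. By (a) and (b), each phase contributes at most $e^{-nr}$ to the error probability. Thus $e_\theta(\mathbf P)\ge r$. Letting $r\uparrow E_\theta(\mathbf P)$ completes the proof. ∎

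## VII. Discussion

### A. Comparison with Previous Work

A small example shows what lies behind the gap in [1]. Take one fixed-length and one sequential binary sequence, both of rate $1$. Fix distinct full-support distributions $U_0,U_1$ and a constant $0<\lambda_0<D(U_1\|U_0)$. Let
$$\mathscr P_0=\{(U_0,\mathrm{Ber}(q)):q\in[\tfrac13,\tfrac23]\text{ rational}\},\qquad \mathscr P_1=\{(U_1,\mathrm{Ber}(q)):q\in[\tfrac13,\tfrac23]\}.$$
Put $h_0=\min\{D(Q\|U_1):D(Q\|U_0)\le\lambda_0\}$, which is less than $D(U_0\|U_1)$.

With $\lambda\equiv\lambda_0$, the lower bound of [1, Proposition 2] is $h_0$ for every $q$. Proposition 3 gives $e^*=h_0$ at rational $q$ and $e^*=D(U_0\|U_1)$ at irrational $q$. So the lower bound is loose at each irrational point.

However, the irrationals are not $F_\sigma$. By Proposition 1, no single sequence of tests exceeds $h_0$ at all of them. Thus the upper bound is tight at each point but cannot be attained at all points at once, even though $\lambda$ is constant.

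### B. Scope of the Results

Propositions 1–3 need no regularity assumptions. Outside tame models, though, Proposition 3 identifies a supremum, and we do not claim that it is always attained. For the class of all distributions, we have verified (A) and (B) at the optimal exponents only in the cases of Theorem 3. The tests establish asymptotic limits and are not designed for efficient computation.

## VIII. Conclusion

We found the optimal type-II exponent for universal testing with any mixture of fixed-length and sequential data on standard Borel alphabets. We also characterized the pairs of exponent functions that one sequence of tests can achieve. The exponent at a given alternative is always a minimum of two divergence terms. Attaining it at all alternatives at once requires a further separation condition, which holds in broad classes of models and can fail on a binary alphabet.

## Appendix A: Proofs for Composite Hypothesis Testing

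### A. Proof of Lemma 1

*Part 1.* The union is a projection of the weakly compact set $\{(\mathbf Q,\mathbf P)\in\mathscr D\times\Sigma:\mathsf D(\mathbf Q\|\mathbf P)\le r\}$. It suffices to show that every polynomial $h$ is weakly continuous on it.

Let the kernel $\phi$ use $k$ samples per sequence, with $|\phi|\le L$. Fix $0<\epsilon<1$. The laws of these samples under $\mathbf P\in\Sigma$ have a finite $\epsilon/2$-net in TV. Apply Lusin's theorem to the sum of the measures in this net. We obtain a continuous kernel $\phi'$ with $|\phi'|\le L$ and $\mathbb P_{\mathbf P}\{\phi\ne\phi'\}\le\epsilon$ for all $\mathbf P\in\Sigma$.

For $\mathbf Q\in B(\mathbf P,r)$, the data processing inequality gives
$$\mathbb P_{\mathbf Q}\{\phi\ne\phi'\}\le\frac{kr/\min_i\alpha_i+\log2}{\log(1/\epsilon)}.$$
So, on the union, $h$ is a uniform limit of weakly continuous functions.

*Part 2.* First suppose that $\operatorname{cl}\mathscr P$ is weakly closed. By compactness, there is $c>0$ such that $\max_\theta\rho(\cdot,A_\theta^j)\ge c$ on $\operatorname{cl}\mathscr P$. Let $u_j^\theta$ be a polynomial within uniform distance $1$ of $3\rho(\cdot,A_{1-\theta}^j)/c-1$. These polynomials satisfy (A).

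For the other case, we use the following fact. *If a $\mathcal T$-compact set $K$ and a $\mathcal T$-closed set $F$ are disjoint, some polynomial is at most $0$ on $K$ and at least $1$ on $F$.*

To prove it, assume $K\ne\emptyset$. Each $\mathbf Q\in K$ has a neighborhood $\{\max_l|h_l-h_l(\mathbf Q)|<\delta\}$ that misses $F$, given by finitely many polynomials $h_l$. The polynomial $g=\delta^{-2}\sum_l(h_l-h_l(\mathbf Q))^2$ vanishes at $\mathbf Q$ and is at least $1$ on $F$. Cover $K$ by finitely many sets $\{g_m<1/4\}$ of this kind. Then $4\min_mg_m-2$ is at most $-1$ on $K$ and at least $2$ on $F$. By the Weierstrass theorem, an ordinary polynomial in the bounded functions $g_m$ approximates it within $1$. This proves the fact.

The $\mathcal T$-compact set $W=A_1^j\cap\operatorname{cl}\mathscr P$ misses $A_0^j$. After an affine change, the fact gives a polynomial $u_j^1$ that is at least $2$ on $W$ and at most $0$ on $A_0^j$. The $\mathcal T$-closed set $\operatorname{cl}\mathscr P\cap\{u_j^1\le1\}$ then misses $A_1^j$. A second application gives $u_j^0$ that is at least $1$ on this set and at most $0$ on $A_1^j$. Thus (A) holds.

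*Part 3.* Take a weakly continuous function equal to $-1$ on $K_0^j$ and $2$ on $K_1^j$. Let $v_j$ be a polynomial within uniform distance $1$ of it. ∎

### B. Proof of Proposition 4

Necessity of (i) is part of (2). For (ii), restrict the functions of Proposition 1 to the $\sigma$-compact set $\Sigma$.

For sufficiency, we first derive (A) from (i). Let $A_\theta^j$ be the weak closure of the union of all balls $B(\mathbf P,r)$ with
$$\mathbf P\in\mathscr P_\theta\cap\Sigma_j,\qquad 0\le r\le j,\qquad r+1/j\le E_\theta(\mathbf P).$$
These sets absorb the $\theta$-balls. They are $\mathcal T$-compact by part 1 of Lemma 1.

We claim that $A_\theta^j\subseteq G[E_\theta]$. Let $\mathbf Q^m\to\mathbf Q$ weakly, with $\mathbf Q^m\in B(\mathbf P^m,r_m)$ as above. Pass to a subsequence along which $\mathbf P^m\to\mathbf P\in\Sigma_j$ and $r_m\to r$. Lower semicontinuity gives $\mathsf D(\mathbf Q\|\mathbf P)\le r$. Tameness then gives, for large $m$,
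$$\mathsf D(\mathbf Q\|\mathbf P^m)<r_m+1/j\le E_\theta(\mathbf P^m).$$
This proves the claim. Condition (i) and Lemma 1 now give (A).

Next we derive (B) from (ii). The set
$$\{(\mathbf P,r):0\le r<\Lambda_\theta(\mathbf P)\}=\bigcup_{q\ge0\text{ rational}}\{\Lambda_\theta>q\}\times[0,q]$$
is an increasing union of compact sets $C_\theta^j$. Put
$$K_\theta^j=\bigcup_{(\mathbf P,r)\in C_\theta^j}\big(B(\mathbf P,r)\cap\mathcal S(\mathbf P)\big).$$
Each $K_\theta^j$ is weakly compact, being a projection of a compact set. These sets absorb the sliced $\theta$-balls and lie in $\Omega[\Lambda_\theta]$. Lemma 1 gives (B), and Proposition 2 completes the proof. ∎

## Appendix B: Proofs of Technical Tools

### A. Proof of Lemma 2

All expectations are under $\mathbf Q$. Let $Z_i=\log(dQ_i/dP_i)$, and write $z^+,z^-$ for the positive and negative parts of $z$. Since $Q_i\{Z_i<-z\}\le e^{-z}$ for $z\ge0$,

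$$\mathbb EZ_i^-\le1,\qquad \mathbb E(Z_i^-)^2\le2,\qquad \mathbb EZ_i^+\le r/\alpha_i+1.\tag{4}$$

Put $\delta=(r'-\gamma r)/3$ and $N_i=\lceil\gamma\alpha_in\rceil\le(\gamma\alpha_i+1)n$. Let $L_n$ be the sum, over all $i$, of $Z_i$ evaluated at the first $N_i$ samples of sequence $i$. Then
$$\mathbb EL_n\le n\gamma r+\sum_ir/\alpha_i\le n(r'-2\delta)$$
for $n\ge n_0$, where $n_0$ depends only on $r,r',\gamma$ and the rates.

A change of measure gives
$$\mathbb P_{\mathbf Q}(\mathcal E_n)\le e^{-n\delta}+\mathbb P_{\mathbf Q}\{L_n>n(r'-\delta)\}.$$
Truncate each summand of $L_n$ from above at $n$. This does not increase the mean. For $n\ge n_0$, the union bound and Chebyshev's inequality give
$$\mathbb P_{\mathbf Q}(\mathcal E_n)\le e^{-n\delta}+\sum_i(\gamma\alpha_i+1)\left(nQ_i\{Z_i>n\}+\frac{\mathbb E\min\{Z_i,n\}^2}{n\delta^2}\right).$$

For every real $z$, summing geometric series over $n\in\{1,2,4,\dots\}$ yields
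$$\sum_n n\,\mathbf 1\{z>n\}\le2z^+,\qquad \sum_n\frac{\min\{z,n\}^2}{n}\le4z^++2(z^-)^2.$$
Together with (4), this bounds the sum over $n\in\mathcal N$ with $n\ge n_0$ by a constant of the required kind. The remaining terms contribute at most $n_0$. ∎

### B. Proof of Lemma 3

Let the kernel $\phi$ use $k$ samples per sequence, with $|\phi|\le L$. Let $\mathbb M$ be the law of the available samples conditioned on $\{\hat h\ge1/2\}$. It is invariant under permutations within each sequence, and its divergence from the unconditioned law is at most $nr$. All expectations below are under $\mathbb M$.

Put $m=\lfloor\sqrt n\rfloor$, and take $n$ so large that $km\le c_0n/2$. For $1\le t\le m$, let the block $Y_t$ consist of samples $k(t-1)+1,\dots,kt$ of every sequence. Let $\mathcal G_t=\sigma(Y_1,\dots,Y_t)$, with $\mathcal G_0$ trivial.

Let $Q_i^t$ be the conditional law of the last sample of sequence $i$ given $\mathcal G_t$, and put $d_{i,t}=\mathbb ED(Q_i^t\|P_i)$. By symmetry, every sample of sequence $i$ outside the first $t$ blocks has conditional law $Q_i^t$. The divergence of a joint law from a product law is at least the sum of the marginal divergences. With the chain rule, this gives

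$$\sum_i(N_i-kt)\,d_{i,t}\le nr.\tag{5}$$

In particular, $\sum_id_{i,m}\le2\bar r/c_0$.

*Step 1: some block is nearly conditionally independent.* Let $J_t$ be the divergence of the conditional law $\mathbb M_{Y_{t+1}|\mathcal G_t}$ from the product of its marginals, $\bigotimes_i(Q_i^t)^{\otimes k}$. Then
$$\mathbb EJ_t=\mathbb ED\Big(\mathbb M_{Y_{t+1}|\mathcal G_t}\,\Big\|\,\bigotimes_iP_i^{\otimes k}\Big)-k\sum_id_{i,t}.$$
Expand the first term by the chain rule over the $sk$ samples of $Y_{t+1}$. In the term for a sample of sequence $i$, symmetry lets us replace that sample by the last sample of the sequence. Enlarging the conditioning to $\mathcal G_{t+1}$ can only increase this term, by convexity. So it is at most $d_{i,t+1}$, and
$$\mathbb EJ_t\le k\sum_i(d_{i,t+1}-d_{i,t}).$$
The right side telescopes. We can therefore fix $t<m$ with $\mathbb EJ_t\le2k\bar r/(c_0m)$.

*Step 2: the conditional laws usually make $h$ large.* Let $\hat h'$ be the U-statistic of the samples outside the first $t$ blocks. A uniformly random choice of indices meets those blocks with probability at most $sk^2m/(c_0n)$. Hence, for large $n$,
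$$|\hat h-\hat h'|\le\frac{2Lsk^2m}{c_0n}\le\frac\epsilon2.$$
Under $\mathbb M$ we have $\hat h\ge1/2$ almost surely. By symmetry,
$$\mathbb E[\phi(Y_{t+1})\mid\mathcal G_t]=\mathbb E[\hat h'\mid\mathcal G_t]\ge\frac12-\frac\epsilon2.$$
Write $\mathbf Q^t=(Q_1^t,\dots,Q_s^t)$. By Pinsker's inequality, the left side differs from $h(\mathbf Q^t)$ by at most $L\sqrt{2J_t}$. Markov's inequality now gives
$$\mathbb M\Big\{h(\mathbf Q^t)<\frac12-\epsilon\Big\}\le\zeta_n:=\frac{16L^2k\bar r}{c_0m\epsilon^2}.$$

*Step 3: choose a realization.* Take $n$ so large that $\zeta_n<1$. Divergences are nonnegative, so (5) and Step 2 give a realization $\mathbf Q$ of $\mathbf Q^t$ with $h(\mathbf Q)\ge1/2-\epsilon$ and
$$\sum_i(N_i-kt)D(Q_i\|P_i)\le\frac{nr}{1-\zeta_n}.$$
Since $N_i-kt\ge N_i(1-km/(c_0n))$, it follows that
$$\sum_iN_iD(Q_i\|P_i)\le\frac{nr}{(1-\zeta_n)(1-km/(c_0n))}\le n(r+\epsilon)$$
for large $n$. Every lower bound imposed on $n$ depends only on $s,k,L,c_0,\bar r,\epsilon$. ∎

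## References

[1] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[2] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

[3] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[4] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] E. Levitan and N. Merhav, "A competitive Neyman–Pearson approach to universal hypothesis testing with applications," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[6] M. Haghifam, V. Y. F. Tan, and A. Khisti, "Sequential classification with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

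[7] C.-Y. Hsu, C.-F. Li, and I-H. Wang, "On universal sequential classification from sequentially observed empirical statistics," *Proc. IEEE ITW*, 2022.

[8] A. Lalitha and T. Javidi, "Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test," *Proc. IEEE ISIT*, 2016.

[9] O. Zeitouni and M. Gutman, "On universal hypotheses testing via large deviations," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[10] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," arXiv:1908.10037.

[11] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455.

[12] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752.

[13] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673.

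[14] L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Ann. Math. Statist.*, vol. 31, 1960.

[15] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, 1973.

[16] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[17] M. Ermakov, "On consistent hypothesis testing," arXiv:1403.6296.

[18] P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946.

[19] L. E. Baum and M. Katz, "Convergence rates in the law of large numbers," *Trans. Amer. Math. Soc.*, vol. 120, 1965.

[20] P. Eichelsbacher and U. Schmock, "Large deviations of U-empirical measures in strong topologies and applications," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 38, 2002.

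[21] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[22] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[23] V. Jain, F. Koehler, and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective," *Proc. STOC*, 2019.

[24] M. Berta, L. Gavalakis, and I. Kontoyiannis, "A third information-theoretic approach to finite de Finetti theorems," arXiv:2304.05360.

[25] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[26] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[27] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
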